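\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\FO}{\mathrm{FO}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\NE}{\textsc{ne}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\Seg}{\mathrm{Seg}}
\newcommand{\Cof}{\mathrm{Cof}}
\newcommand{\hook}{\hookrightarrow}
\renewcommand{\phi}{\varphi}

\title{Safe Atoms in First-Order Team Semantics:\\
Union Closure and Piecewise Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Safe Atoms in First-Order Team Semantics}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine which dependency atoms can be added to every extension of
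first-order logic by dependency atoms, under lax team semantics, without
increasing the expressive power of sentences over arbitrary structures.
They are exactly the first-order definable atoms whose relations on a
countably infinite domain form a family that is closed under nonempty
unions and is a finite union of convex families. The answer is the same
whether the other atoms are arbitrary or first-order definable. They are
not assumed to have the empty team property.
\end{abstract}

\section{Introduction}\label{sec:intro}

In team semantics, introduced by Hodges \cite{hodges}, a formula is
evaluated on a set of assignments, called a \emph{team}. This allows new
atomic formulas that describe how the assignments in a team are related.
Such atoms are often expensive, even when the condition they express is
first-order. Dependence atoms raise first-order logic to existential
second-order logic \cite{vaananen}, and inclusion atoms
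\cite{galliani12} raise it to positive greatest fixed point logic
\cite{gallianihella}.

Other atoms are cheap. Anttila, Kontinen and Yang \cite{aky} study the
\emph{nonemptiness atom} $\NE$, which underlies Aloni's account of free
choice \cite{aloni}. They show that propositional logic with $\NE$ has the
classical complexity of satisfiability and validity, and that its
model-checking problem is tractable. They trace these facts to two closure
properties: \emph{union closure} and \emph{convexity} (for the latter, see
\cite{convex,dimension}). Do these properties make an atom cheap in
general, and can an atom be cheap without them?

We answer both questions in the first-order setting, for a strong notion
of cheapness due to Galliani \cite{safe}. An atom is \emph{safe} for a
logic if adding it does not increase the expressive power of sentences.
Galliani posed the problem of characterizing safe atoms. He showed that
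nonemptiness, non-constancy and totality are safe for every extension of
first-order logic by first-order atoms. He also showed that the constancy
atom is not, although it is safe for first-order logic itself.

Our main result, Theorem~\ref{thm:main}, characterizes the atoms that are
safe for every extension by atoms. They are the first-order atoms that,
on a countably infinite domain, are union closed and \emph{piecewise
convex}, that is, finite unions of convex families. So the two properties
used in \cite{aky} suffice whatever other atoms are present, union closure
cannot be dropped, and convexity can be relaxed exactly to its piecewise
version. Moreover, an atom that is unsafe for some extension is already
unsafe for first-order logic or for its extension by one first-order atom.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c|c}
\hline
Atom & Union & Piecewise & Safe for & Safe for all\\
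 & closed & convex & $\FO$ & extensions\\
\hline
nonemptiness, totality & yes & yes & yes \cite{upwards} & yes \cite{safe}\\
any upward closed atom & yes & yes & yes \cite{upwards} & yes [Cor.~\ref{cor:convex}]\\
any convex union-closed atom & yes & yes & yes & yes [Cor.~\ref{cor:convex}]\\
constancy & no & yes & yes \cite{galliani12} & no \cite{safe}\\
dependence & no & yes & no \cite{vaananen} & no\\
inclusion & yes & no & no \cite{gallianihella} & no\\
\hline
\end{tabular}
\caption{Closure properties and safety of some first-order atoms.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} places the result among the known cases. Most
earlier work concerns \emph{strongly first-order} atoms, those that are
safe for first-order logic alone. Such atoms are safe for all families of
downward closed atoms \cite{downwards}. They have been characterized in
several special cases \cite{downwards,nonjumping,unionclosed,ded}, of which
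the closest to ours is that of domain-independent union-closed atoms
\cite{unionclosed}. We do not assume domain independence. One consequence
of our theorem is that a union-closed first-order atom is strongly
first-order just in case it is piecewise convex, and that it is then safe
for every extension.

The proof has two main parts. To eliminate an atom from a sentence, we
evaluate several copies of the sentence without that atom, and link the
copies so that the relations arriving at the atom form a chain. Piecewise
convexity guarantees that some copy satisfies all occurrences of the atom,
although the new sentence cannot tell which. The chain plays the role of
the fixed-point iteration in the model-checking algorithm of \cite{aky}.
To show that union closure is necessary, we turn any failure of it into a
first-order atom for which the given atom is unsafe. This part uses
G\"odel's incompleteness theorem and uncountable models of arithmetic.
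The atom it produces lacks the empty team property, which is sometimes
unavoidable (see Section~\ref{sec:conclusion}).

Section~\ref{sec:prelim} gives the definitions and states the theorem.
Section~\ref{sec:outcomes} develops a description of team semantics that
both parts of the proof use. Section~\ref{sec:elim} proves that the
conditions are sufficient, and Sections~\ref{sec:convex}
and~\ref{sec:union} prove that they are necessary.
Section~\ref{sec:char} assembles the theorem and derives consequences, and
Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

As in \cite{safe}, all structures have at least two elements. The domain
of $\fM$ is $M$. A \emph{team} is a set $X$ of assignments into $M$ with a
common domain, and $X(\bar t):=\{s(\bar t)\mid s\in X\}$ for a tuple
$\bar t$ of terms.

\begin{definition}[Syntax \cite{kuusisto}]
A $k$-ary \emph{dependency} is an isomorphism-closed class $\D$ of
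structures $(M,R)$ with $R\subseteq M^k$. We write
$\D_M:=\{R\mid (M,R)\in\D\}$. The dependency is \emph{first-order} if it is
defined by a first-order sentence $\D(R)$. For a family $\cD$ of
dependencies, the formulas of $\FO(\cD)$ are given by
\[
\phi::=\lambda\mid\D\bar t\mid\phi\wedge\phi\mid\phi\vee\phi
\mid\exists x\phi\mid\forall x\phi ,
\]
where $\lambda$ is a first-order literal, $\top$ or $\bot$, and $\D\in\cD$.
\end{definition}

\begin{definition}[Lax semantics]
The relation $\fM\models_X\phi$ is defined as follows.
\begin{itemize}
\item $\fM\models_X\lambda$ iff every $s\in X$ satisfies $\lambda$.
\item $\fM\models_X\D\bar t$ iff $X(\bar t)\in\D_M$.
\item $\fM\models_X\phi\wedge\psi$ iff $\fM\models_X\phi$ and
$\fM\models_X\psi$.
\item $\fM\models_X\phi\vee\psi$ iff $X=X_1\cup X_2$ for some $X_1,X_2$
with $\fM\models_{X_1}\phi$ and $\fM\models_{X_2}\psi$.
\item $\fM\models_X\exists x\phi$ iff there are nonempty sets
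$H(s)\subseteq M$ such that the team $\{s[a/x]\mid s\in X,\ a\in H(s)\}$
satisfies $\phi$.
\item $\fM\models_X\forall x\phi$ iff the team
$\{s[a/x]\mid s\in X,\ a\in M\}$ satisfies $\phi$.
\end{itemize}
A sentence is \emph{true} in $\fM$ if it is satisfied by the team
containing only the empty assignment. Sentences are \emph{equivalent} if
they are true in the same structures.
\end{definition}

First-order formulas are taken in negation normal form. For first-order
$\alpha$, we write $\alpha\hook\phi$ for
$\neg\alpha\vee(\alpha\wedge\phi)$. It says that $\phi$ holds in the
subteam of the assignments that satisfy $\alpha$.

\begin{definition}[Safety \cite{safe}]
A dependency $\D$ is \emph{safe for} a family $\cE$ if every sentence of
$\FO(\cE\cup\{\D\})$ is equivalent to a sentence of $\FO(\cE)$. It is
\emph{strongly first-order} if it is safe for the empty family.
\end{definition}

A strongly first-order dependency is first-order, since it is defined by
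the sentence $\forall\bar x(R\bar x\hook\D\bar x)$.

A family $\cF$ of $k$-ary relations on a set is
\begin{itemize}
\item \emph{union closed} if the union of every nonempty subfamily of
$\cF$ is in $\cF$;
\item \emph{convex} if $R\subseteq S\subseteq R'$ and $R,R'\in\cF$ imply
$S\in\cF$;
\item \emph{piecewise convex} if it is a union of finitely many convex
families.
\end{itemize}
An \emph{alternation of length $c$} for $\cF$ is a chain
\[
S_0\subseteq R_1\subseteq S_1\subseteq\dots\subseteq R_c\subseteq S_c
\]
in which every $R_i$ is in $\cF$ and no $S_i$ is.

\begin{lemma}\label{lem:alt}
A family is piecewise convex iff the lengths of its alternations are
bounded.
\end{lemma}
\begin{proof}
No two of the $R_i$ in an alternation lie in the same convex subfamily,
which gives one direction. Conversely, suppose that the lengths are
bounded. Let the \emph{level} of $R\in\cF$ be the largest $\ell$ for which
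there is an alternation of length $\ell-1$ whose last term is included in
$R$, or $0$ if there is none. There are finitely many levels. If
$R\subseteq R'$ are in $\cF$, the level of $R'$ is at least that of $R$,
and it is strictly greater if some $S\notin\cF$ lies between them. Hence
the members of each level form a convex family. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every dependency $\D$, the following are equivalent:
\begin{enumerate}
\item $\D$ is safe for every family of dependencies;
\item $\D$ is safe for the empty family and for $\{\E\}$, for every
first-order dependency $\E$;
\item $\D$ is strongly first-order and $\D_\omega$ is union closed;
\item $\D$ is first-order and $\D_\omega$ is union closed and piecewise
convex.
\end{enumerate}
\end{theorem}

For example, consider the binary atom which says that $R$ is a single row
$\{a\}\times M$ or includes at least two such rows. It is not convex, and
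its obvious definition uses the unsafe constancy atom. But it is union
closed, and it is the union of an antichain and an upward closed family,
so it satisfies (4).

\section{Outcomes}\label{sec:outcomes}

In this section, we separate a sentence from its dependency atoms and
describe which relations it can deliver to them. This is a compositional
form of the game semantics of team logics (cf.\ \cite{gradel}).

A \emph{scheme} is a first-order formula that may contain additional
relation symbols, called \emph{ports}, all of which occur only positively.
A port may occur several times. We consider maps $O$ that assign to each
port $Z$ a relation $O(Z)$ on $M$ of the same arity. Unions and inclusions
of such maps are taken port by port.

\begin{definition}[Outcomes]
The \emph{outcomes} of a scheme in $\fM$ at an assignment $s$ are defined
as follows.
\begin{itemize}
\item A literal without ports has the everywhere empty map as its only
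outcome if it is true at $s$, and has no outcome otherwise.
\item The only outcome of $Z\bar t$ assigns $\{s(\bar t)\}$ to $Z$ and
$\emptyset$ to all other ports.
\item The outcomes of $\alpha\wedge\beta$ are the unions of an outcome of
$\alpha$ and an outcome of $\beta$.
\item The outcomes of $\alpha\vee\beta$ are those of $\alpha$, of $\beta$,
and of $\alpha\wedge\beta$.
\item The outcomes of $\exists x\alpha$ are the unions
$\bigcup_{a\in A}O_a$, where $\emptyset\neq A\subseteq M$ and $O_a$ is an
outcome of $\alpha$ at $s[a/x]$. For $\forall x\alpha$ we require $A=M$.
\end{itemize}
\end{definition}

Thus $\forall\bar z(\rho\hook Z\bar z)$, with $\rho$ free of ports,
delivers to $Z$ exactly the relation defined by $\rho$, while
$\forall\bar z(\top\vee Z\bar z)$ can deliver any relation.

\begin{lemma}\label{lem:basic}
Fix a structure $\fM$, a scheme $\gamma$ and an assignment $s$.
\begin{enumerate}
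\item A nonempty union of outcomes of $\gamma$ is an outcome of $\gamma$.
\item If the ports are interpreted by $I$, then $\gamma$ is true in the
Tarskian sense iff it has an outcome $O\subseteq I$.
\item Let $\beta(\bar z)$ be a scheme with free variables among $\bar z$,
and replace every atom $Z\bar t$ in $\gamma$ by $\beta(\bar t)$. The
outcomes of the result are the maps
$O^-\cup\bigcup_{\bar a\in O(Z)}O_{\bar a}$, where $O$ is an outcome of
$\gamma$, $O^-$ is $O$ with $Z$ emptied, and $O_{\bar a}$ is an outcome of
$\beta(\bar a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each item follows by induction on $\gamma$. For (1), regroup the union
according to the immediate subformula or the value of $x$ from which each
part comes. In (3), a tuple $\bar a$ may be delivered to $Z$ by several
parts of $O$. The corresponding outcomes of $\beta(\bar a)$ then combine
into one by (1). \qed
\end{proof}

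For $\phi\in\FO(\cD)$, let $\phi^\circ$ be the scheme obtained by replacing
the $i$th occurrence $\D_i\bar t$ of a dependency atom by $Z_i\bar t$, with
a different port for each occurrence.

\begin{lemma}\label{lem:team}
A sentence $\phi$ is true in $\fM$ iff $\phi^\circ$ has an outcome $O$ with
$O(Z_i)\in(\D_i)_M$ for all $i$.
\end{lemma}
\begin{proof}
We show by induction that $\fM\models_X\phi$ iff one can choose an outcome
$O_s$ of $\phi^\circ$ at each $s\in X$ so that $O=\bigcup_{s\in X}O_s$ has
the stated property. For a literal, both sides say that it holds at every
$s\in X$. For a dependency atom, $O(Z)=X(\bar t)$. For $\wedge$ and $\vee$,
the two subformulas have disjoint sets of ports. In the case of $\vee$, the
subteams $X_1$ and $X_2$ consist of the assignments at which the left and
the right disjunct, respectively, is used in forming $O_s$. For
$\exists x$, the set $H(s)$ is the set $A$ used in forming $O_s$, and for
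$\forall x$ this set is $M$. If an assignment arises as $s[a/x]$ from
several pairs $(s,a)$, we give it the union of the corresponding outcomes,
by Lemma~\ref{lem:basic}(1). \qed
\end{proof}

The next lemma allows us to use a port more than once. It is a variant of
the normal form in \cite[Theorem 23]{safe}.

\begin{lemma}\label{lem:merge}
Let $\gamma$ be a scheme without free variables, with ports
$Z_1,\dots,Z_m$, and let $\D_1,\dots,\D_m$ be dependencies of the same
arities. There is a sentence of $\FO(\{\D_1,\dots,\D_m\})$ that is true in
$\fM$ iff $\gamma$ has an outcome $O$ with $O(Z_i)\in(\D_i)_M$ for all $i$.
\end{lemma}
\begin{proof}
For formulas $w,\rho_1,\dots,\rho_m$ without ports, put
\[
[w;\rho_i]:=w\wedge\bigwedge_{i=1}^m\forall\bar z_i(\rho_i\hook Z_i\bar z_i).
\]
This scheme has no outcome if $w$ is false. Otherwise its only outcome
consists of the relations defined by the $\rho_i$. We show that every
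scheme has the same outcomes as one of the form $\bar Q\bar y[w;\rho_i]$,
where $\bar Q\bar y$ is a quantifier prefix. Each port occurs exactly once
in such a scheme, so Lemma~\ref{lem:team} then applies.

A literal $\lambda$ becomes $[\lambda;\bot]$. For $Z_j\bar t$, take
$w=\top$, let $\rho_j$ be $\bar z_j=\bar t$, and let the other $\rho_i$ be
$\bot$. A quantifier is added to the prefix. Now consider
$\bar Q\bar y[w;\rho_i]$ and $\bar Q'\bar y'[w';\rho'_i]$, with the bound
variables renamed apart. By Lemma~\ref{lem:basic}(1), vacuous quantifiers
do not change the outcomes, and neither does moving a conjunct under a
quantifier whose variable it does not contain. So the conjunction becomes
\[
\bar Q\bar y\,\bar Q'\bar y'\,[w\wedge w';\ \rho_i\vee\rho'_i].
\]
The disjunction becomes, with fresh $p$ and $q$,
\[
\exists p\exists q\,\bar Q\bar y\,\bar Q'\bar y'\,
[(p=q\wedge w)\vee(p\neq q\wedge w');\
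(p=q\wedge\rho_i)\vee(p\neq q\wedge\rho'_i)].
\]
Indeed, the part after $\exists p\exists q$ has the outcomes of the first
disjunct when $p=q$, and those of the second when $p\neq q$. \qed
\end{proof}

We can also force a given tuple to arrive at a port. This is the idea
behind Galliani's elimination of totality atoms \cite[Lemma 30]{safe}.

\begin{lemma}\label{lem:point}
Suppose that the port $Z$ occurs exactly once in $\gamma$. There is a
scheme $\gamma^Z(\bar z)$, where $\bar z$ is fresh, such that for every
value $\bar a$ of $\bar z$:
\begin{enumerate}
\item every outcome $O$ of $\gamma^Z(\bar a)$ is an outcome of $\gamma$
with $\bar a\in O(Z)$;
\item every outcome $O$ of $\gamma$ with $\bar a\in O(Z)$ includes an
outcome of $\gamma^Z(\bar a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define the scheme along the path to the occurrence of $Z$. Up to the order
of conjuncts and disjuncts, and with $Z$ occurring in $\alpha$, the clauses
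are
\begin{gather*}
(Z\bar t)^Z:=(\bar t=\bar z\wedge Z\bar t),\qquad
(\alpha\wedge\beta)^Z:=\alpha^Z\wedge\beta,\qquad
(\alpha\vee\beta)^Z:=\alpha^Z,\\
(\exists x\alpha)^Z:=\exists x\,\alpha^Z,\qquad
(\forall x\alpha)^Z:=\exists x\,\alpha^Z\wedge\forall x\alpha .
\end{gather*}
Item (1) follows by induction, using Lemma~\ref{lem:basic}(1) for
$\forall x$. For (2), one of the parts from which $O$ is formed contains
$\bar a$ at $Z$, and we apply the induction hypothesis to that part. \qed
\end{proof}

\begin{corollary}\label{cor:max}
For every sentence $\phi$ of $\FO(\cD)$, a first-order sentence says that
$\phi^\circ$ has an outcome. If it has one, it has a largest outcome
$O^{\max}$, and each relation $O^{\max}(Z_i)$ is defined by a first-order
formula that has no parameters and does not depend on the structure.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:basic}(2), a scheme has an outcome iff it becomes true
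when all port atoms are replaced by $\top$. The largest outcome exists by
Lemma~\ref{lem:basic}(1). By Lemma~\ref{lem:point},
$\bar a\in O^{\max}(Z_i)$ iff $(\phi^\circ)^{Z_i}(\bar a)$ has an outcome.
\qed
\end{proof}

\section{Elimination}\label{sec:elim}

In this section, we show that (4) implies (1) in Theorem~\ref{thm:main}.
Let $\theta_0(S)$ and $\theta(S,\bar x)$ be first-order formulas in the
signature $\{S\}$ in which $S$ occurs only positively. They determine a
relation between $k$-ary relations on any set:
\begin{equation}\label{eq:link}
T\lhd S\quad\text{iff}\quad
\theta_0(S)\text{ holds and }\theta(S,\bar a)\text{ holds for all }
\bar a\in T .
\end{equation}
We call $\lhd$ a \emph{link}. Conditions of the form $R\lhd R$ are
essentially the myopic formulas that Galliani and Hella
\cite{gallianihella} use to define union-closed first-order properties in
inclusion logic. Without inclusion atoms we cannot link a relation to
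itself, but we can link it to another one.

We use two classical results.
\begin{itemize}
\item \emph{Lyndon interpolation} \cite{lyndon}. If $\alpha\models\beta$ in
a relational signature, there is an interpolant in which a relation symbol
other than equality occurs positively (negatively) only if it does so in
both $\alpha$ and $\beta$.
\item \emph{Resplendency} \cite{barwise}. A theory in a finite signature
with an infinite model has a recursively saturated model with domain
$\omega$. If $\fM$ is such a model or a reduct of one, then any sentence
with a new relation symbol and parameters $\bar a$ that is consistent with
the theory of $(\fM,\bar a)$ holds in an expansion of $\fM$.
\end{itemize}

\begin{lemma}\label{lem:interp}
Let $\D$ be first-order, with $\D_\omega$ union closed and piecewise
convex. There are a link $\lhd$ and numbers $c,n_0$ such that:
\begin{enumerate}
\item $R\lhd R$ for every $M$ and every $R\in\D_M$;
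\item if $|M|\geq n_0$ and $S_1\lhd S_2\lhd\dots\lhd S_L$ on $M$, then
$S_i\notin\D_M$ for at most $c$ indices $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:alt}, choose $c\geq1$ such that $\D_\omega$ has no
alternation of length $c$. Let $\Theta_0$ be the set of sentences positive
in $S$ that follow from $\D(S)$. Let $\Theta$ be the set of formulas
$\theta(S,\bar x)$ positive in $S$ that follow from $\D(S)\wedge S\bar x$.
Both sets are closed under conjunction, and $S\bar x\in\Theta$. Let
$\Sigma$ be the theory which says that the domain is infinite and contains
\[
\neg\D(S_i)\quad(0\leq i\leq c),\qquad
\theta_0(S_i)\wedge\forall\bar x(S_{i-1}\bar x\to\theta(S_i,\bar x))
\quad(1\leq i\leq c)
\]
for all $\theta_0\in\Theta_0$ and $\theta\in\Theta$.

Suppose that $\Sigma$ is consistent, and take a recursively saturated model
with domain $\omega$. Fix $i\geq1$ and $\bar a\in S_{i-1}$. We claim that
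some $R\in\D_\omega$ satisfies $\bar a\in R\subseteq S_i$. Otherwise, by
resplendency and compactness, there is a formula $\chi(S,\bar x)$ that is
false of $(S_i,\bar a)$ and follows from
\[
\D(R)\wedge\forall\bar y(R\bar y\to S\bar y)\wedge R\bar x .
\]
Here $S$ occurs only positively, so there is an interpolant
$\theta(S,\bar x)$ that is positive in $S$. Putting $R=S$ shows that
$\theta\in\Theta$. Then $\theta(S_i,\bar a)$ holds by $\Sigma$, and so does
$\chi(S_i,\bar a)$, a contradiction. The same argument with $\Theta_0$, and
without $\bar a$, shows that some member of $\D_\omega$ is included in
$S_i$, even if $S_{i-1}$ is empty.

Let $R_i$ be the union of all members of $\D_\omega$ included in $S_i$.
Then $S_{i-1}\subseteq R_i\subseteq S_i$, and $R_i\in\D_\omega$ by union
closure. This is an alternation of length $c$, so $\Sigma$ is inconsistent.

By compactness, there are $\theta_0\in\Theta_0$, $\theta\in\Theta$ and
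$n_0$ such that the link (\ref{eq:link}) admits no chain
$S_0\lhd\dots\lhd S_c$ of non-members of $\D_M$ when $|M|\geq n_0$. We may
assume that $S\bar x$ is a conjunct of $\theta$. Then $T\lhd S$ implies
$T\subseteq S$, so $\lhd$ is transitive by positivity. This gives (2).
Item (1) holds by the definitions of $\Theta_0$ and $\Theta$. \qed
\end{proof}

\begin{lemma}\label{lem:link}
Let $\lhd$ be a link, and let $\Gamma$ and $\gamma$ be schemes without free
variables and with disjoint sets of ports. Let $Y_1,\dots,Y_n$ be $k$-ary
ports of $\Gamma$, and let $Y'_1,\dots,Y'_n$ be $k$-ary ports that each
occur exactly once in $\gamma$. There is a scheme without free variables
whose outcomes are exactly the maps $O\cup O'$ such that $O$ is an outcome
of $\Gamma$, $O'$ is an outcome of $\gamma$, and $O(Y_j)\lhd O'(Y'_j)$ for
all $j$.
\end{lemma}
\begin{proof}
Let $\theta^j(\bar x)$ and $\theta_0^j$ be obtained from $\theta$ and
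$\theta_0$ by replacing every atom $S\bar t$ by $\gamma^{Y'_j}(\bar t)$.
View $\theta$ as a scheme with port $S$. By Lemma~\ref{lem:basic}(3), an
outcome of $\theta^j(\bar a)$ is formed by choosing an outcome $T$ of
$\theta(\bar a)$ and taking the union, over $\bar b\in T(S)$, of outcomes of
$\gamma^{Y'_j}(\bar b)$. Lemmas~\ref{lem:basic}(2) and~\ref{lem:point}
therefore give two facts, which hold likewise for $\theta_0^j$.
\begin{itemize}
\item[(a)] Every outcome $P$ of $\theta^j(\bar a)$ is a possibly empty
union of outcomes of $\gamma$, and $\theta(P(Y'_j),\bar a)$ holds.
\item[(b)] Every outcome $O'$ of $\gamma$ for which
$\theta(O'(Y'_j),\bar a)$ holds includes an outcome of $\theta^j(\bar a)$.
\end{itemize}
Obtain $\Gamma'$ from $\Gamma$ by replacing every atom $Y_j\bar t$ by
$Y_j\bar t\wedge\theta^j(\bar t)$. We claim that
$\Gamma'\wedge\gamma\wedge\bigwedge_j\theta_0^j$ is as required.

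By Lemma~\ref{lem:basic}(3), an outcome of this scheme is the union of an
outcome $O$ of $\Gamma$, an outcome of $\gamma$, an outcome of each
$\theta_0^j$, and an outcome of $\theta^j(\bar a)$ for each $j$ and each
$\bar a\in O(Y_j)$. Let $O'$ be the union of all these except $O$. By (a)
and Lemma~\ref{lem:basic}(1), $O'$ is an outcome of $\gamma$. By (a) and
positivity, $O(Y_j)\lhd O'(Y'_j)$.

Conversely, let $O$ and $O'$ be as in the statement. Use $O'$ as the
outcome of the conjunct $\gamma$. By (b), the outcomes of the $\theta_0^j$
and the $\theta^j(\bar a)$ can all be chosen inside $O'$. The result is
$O\cup O'$. \qed
\end{proof}

\begin{proposition}\label{prop:suff}
If $\D$ is first-order and $\D_\omega$ is union closed and piecewise
convex, then $\D$ is safe for every family $\cE$.
\end{proposition}
\begin{proof}
Take $\lhd$, $c$ and $n_0$ from Lemma~\ref{lem:interp}, and let $\phi$ be a
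sentence of $\FO(\cE\cup\{\D\})$. Let $Y_1,\dots,Y_n$ be the ports of
$\phi^\circ$ that come from $\D$. Let $Z_1,\dots,Z_m$ be the other ports,
coming from $\E_1,\dots,\E_m\in\cE$. Put $L:=nc+1$.

Take $L$ copies of $\phi^\circ$ with disjoint ports, and apply
Lemma~\ref{lem:link} $L-1$ times. We obtain a scheme whose outcomes
correspond to the sequences $O_1,\dots,O_L$ of outcomes of $\phi^\circ$
such that
\begin{equation}\label{eq:chain}
O_1(Y_j)\lhd O_2(Y_j)\lhd\dots\lhd O_L(Y_j)\qquad\text{for all }j\leq n .
\end{equation}
Replace by $\top$ all atoms whose port is a copy of some $Y_j$, and call
the result $\Gamma$. Call an outcome \emph{accepted} if it assigns a member
of $(\E_l)_M$ to every copy of $Z_l$, for all $l\leq m$.

Let $|M|\geq n_0$. We show that $\phi$ is true in $\fM$ iff $\Gamma$ has an
accepted outcome. If $\phi$ is true, take an outcome $O$ as in
Lemma~\ref{lem:team}. The constant sequence $O,\dots,O$ satisfies
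(\ref{eq:chain}) by Lemma~\ref{lem:interp}(1), and it yields an accepted
outcome. Conversely, let $O_1,\dots,O_L$ satisfy (\ref{eq:chain}) and yield
an accepted outcome. By Lemma~\ref{lem:interp}(2), for each $j$ there are
at most $c$ indices $i$ with $O_i(Y_j)\notin\D_M$. Since $L>nc$, some $i$
has $O_i(Y_j)\in\D_M$ for all $j$. Then $O_i$ shows that $\phi$ is true, by
Lemma~\ref{lem:team}.

It remains to handle small structures. Only finitely many symbols occur in
$\phi$, so a first-order sentence $\phi_0$ defines the models of $\phi$ with
fewer than $n_0$ elements. Let $\mu$ say that there are at least $n_0$
elements, and put
\[
\Gamma^+:=(\mu\wedge\Gamma)\vee
\Bigl(\phi_0\wedge\bigwedge_Z\forall\bar z(\top\vee Z\bar z)\Bigr),
\]
where $Z$ ranges over all copies of $Z_1,\dots,Z_m$. If $|M|\geq n_0$, the
outcomes of $\Gamma^+$ are those of $\Gamma$. If $|M|<n_0$ and $\phi$ is
false, there is no outcome. If $|M|<n_0$ and $\phi$ is true, every choice
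of relations for these ports is an outcome. One of them is accepted,
because each $(\E_l)_M$ is nonempty by Lemma~\ref{lem:team}.

So in every structure, $\phi$ is true iff $\Gamma^+$ has an accepted
outcome. By Lemma~\ref{lem:merge}, a sentence of $\FO(\cE)$ expresses this.
\qed
\end{proof}

\section{Piecewise Convexity}\label{sec:convex}

In this section, we show that piecewise convexity is necessary once union
closure is known. The argument is the one that Galliani uses to exclude
infinite alternating chains in \cite[Lemma 1]{unionclosed} and
\cite[Proposition 3.1]{ded}. We include it because our hypotheses differ.

\begin{proposition}\label{prop:convex}
If $\D$ is strongly first-order and $\D_\omega$ is union closed, then
$\D_\omega$ is piecewise convex.
\end{proposition}
\begin{proof}
Suppose not. By Lemma~\ref{lem:alt}, for each $c$ there is an alternation
$S_0\subseteq R_1\subseteq\dots\subseteq S_c$ for $\D_\omega$. Encode it in
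a structure $\fM_c$ with domain $\omega$, the usual order, a predicate $I$
for $\{0,\dots,c\}$, and $(k+1)$-ary relations $S$ and $R$ whose $i$th
sections are $S_i$ and $R_i$. The sentence
\[
\phi:=\exists i\,\bigl(Ii\wedge\forall\bar x(Si\bar x\hook\D\bar x)\bigr)
\]
says that $\bigcup_{i\in A}S_i$ satisfies $\D$ for some nonempty
$A\subseteq I$. It is false in every $\fM_c$, where this union is
$S_{\max A}$.

Let $\fM$ be a countable model of all first-order sentences that hold in
all but finitely many $\fM_c$. Since $\phi$ is equivalent to a first-order
sentence, it is false in $\fM$. But in $\fM$ the set $I$ begins with an
infinite sequence of consecutive elements $i_0<i_1<\cdots$. As $\D$ is
first-order, we have $R_{i_{n+1}}\in\D_M$ and
$S_{i_n}\subseteq R_{i_{n+1}}\subseteq S_{i_{n+1}}$ for all $n$. The domain
is countably infinite, so union closure gives
$\bigcup_n S_{i_n}=\bigcup_n R_{i_{n+1}}\in\D_M$. Hence $\phi$ is true in
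$\fM$, a contradiction. \qed
\end{proof}

\section{Union Closure}\label{sec:union}

Throughout this section, $\D$ is first-order and $\D_\omega$ is not union
closed. We construct a first-order dependency $\E$ for which $\D$ is not
safe.

Galliani \cite{nonjumping} showed that global disjunction can be unsafe,
using two atoms that are satisfiable on different finite domain sizes. We
build on this idea, but $\D$ may be union closed on all finite domains, and
it may be closed under all finite unions. Our atom $\E$ will hold trivially
of any relation that is large enough, and will make a hard demand on the
others. A sentence of $\FO(\E)$ can rule out the trivial case only by a
definable restriction, whereas $\D$ can rule it out by a choice that is not
definable. We use models of arithmetic to ensure that no definable
restriction meets the hard demand in all the models where it has to.

We write $\PA$ for Peano arithmetic, and $\PA^-$ for the finitely
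axiomatized theory of the nonnegative parts of discretely ordered rings
\cite{kaye}. Models of $\PA^-$ are presented by the graphs of addition and
multiplication, from which $0$, $1$ and $<$ are definable. In this section,
\emph{definable} means definable without parameters. We use three more
classical results.
\begin{itemize}
\item A first-order sentence with an infinite model has a model with domain
$\omega$ whose relations are arithmetical (Hilbert and Bernays; see
\cite[\S72]{kleene}).
\item Every model of $\PA$ has a proper elementary end extension
\cite{macdowell}. By the L\"owenheim--Skolem theorem, it can be taken
countable if the model is.
\item The models of a recursive theory in a finite signature that has only
infinite models are defined by one existential second-order sentence
\cite{craigvaught}.
\end{itemize}

\begin{lemma}\label{lem:failure}
There is a formula $F(a,\bar x)$ of arithmetic such that the relations
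$F_a:=\{\bar x\mid F(a,\bar x)\}$ have the following properties in the
standard model, where $\preceq$ is either the usual order \emph{(Case I)}
or congruence modulo $2$ \emph{(Case II)}:
\begin{enumerate}
\item $F_a$ satisfies $\D$ for every $a$;
\item $\bigcup_aF_a$ does not satisfy $\D$;
\item $a\preceq b$ implies $F_a\subseteq F_b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Any family of relations on $\omega$ has a countable subfamily with the same
union. So there are $G_0,G_1,\ldots\in\D_\omega$ whose union is not in
$\D_\omega$. This is a first-order statement about the relation
$\{(a,\bar x)\mid\bar x\in G_a\}$, which we may therefore take to be
arithmetical. Put $U_a:=G_0\cup\dots\cup G_a$. If every $U_a$ is in
$\D_\omega$, let $F_a:=U_a$, and Case I holds. Otherwise let $e\geq1$ be
least with $U_e\notin\D_\omega$. Let $F_a:=U_{e-1}$ for even $a$ and
$F_a:=G_e$ for odd $a$, and Case II holds. \qed
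\end{proof}

Let $T$ be $\PA$ together with the three sentences in
Lemma~\ref{lem:failure}. This theory is recursively axiomatized and true.
By the incompleteness theorem, there is a $\Delta_0$ formula $\delta(x)$
that is false of every natural number and such that $T+\exists x\,\delta(x)$
is consistent. For $\fN\models\PA^-$, put
\[
K(\fN):=\{x\mid\fN\models\forall y{<}x\,\neg\delta(y)\},
\]
and consider two existential second-order properties of $\fN$:
\begin{itemize}
\item $\Seg(\fN)$: every interval $[0,x]$ of $\fN$ injects into $K(\fN)$;
\item $\Cof(\fN)$: some function maps $K(\fN)$ onto a cofinal subset of
$\fN$.
\end{itemize}
Call a model $\fN$ of $\PA^-$ \emph{internal to} $\fM$ if it has the same
domain as $\fM$ and its operations are definable in $\fM$. In particular, a
model of $\PA$ is internal to itself.

\begin{lemma}\label{lem:models}
There are elementarily equivalent models $\fA,\fB,\fC$ of $T$ such that:
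\begin{enumerate}
\item $\Seg(\fA)$ and $\Cof(\fB)$ hold, and the definable elements of $\fA$
are bounded in $\fA$;
\item $\Seg(\fN)$ fails for every $\fN$ internal to $\fB$ or to $\fC$;
\item $\Cof(\fN)$ fails for every $\fN$ internal to $\fA$ or to $\fC$;
\item if $\fN$ is internal to $\fA$ and $\Seg(\fN)$ holds, then there is an
isomorphism from $\fA$ onto $\fN$ that is definable in $\fA$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\fM_0$ be a countable model of $T+\exists x\,\delta(x)$. Its least
element $e$ satisfying $\delta$ is nonstandard. Build a chain
$(\fM_\alpha)_{\alpha\leq\omega_1+\omega_1}$ by taking proper elementary end
extensions at successor steps and unions at limits, with $\fM_\alpha$
countable for $\alpha<\omega_1$. Put
\[
\fA:=\fM_{\omega_1},\qquad\fB:=\fM_{\omega_1+\omega},\qquad
\fC:=\fM_{\omega_1+\omega_1}.
\]
The model $\fA$ is uncountable, but all its intervals $[0,x]$ are
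countable. The models $\fB$ and $\fC$ have an uncountable interval $[0,x]$.
The cofinality of $\fB$ is $\omega$, and that of $\fA$ and $\fC$ is
$\omega_1$. In all three, $K$ is the countably infinite set $[0,e]$. This
gives (1).

Let $\fM$ be one of the three models, and let $\fN$ be internal to it. By
recursion in $\fM$, define $h(0):=0^{\fN}$ and
$h(x+1):=h(x)+^{\fN}1^{\fN}$. Induction in $\fM$ and the axioms of $\PA^-$
show that $h$ preserves $+$, $\cdot$ and $<$, and that every element below
$h(x)$ in $\fN$ is $h(y)$ for some $y<x$. So $h$ is a definable embedding of
$\fM$ onto an initial segment of $\fN$. Such an embedding preserves and
reflects $\Delta_0$ formulas. Hence $K(\fN)=h([0,e])$, which is countable.

If $\fM$ is $\fB$ or $\fC$, then $h$ maps an uncountable interval $[0,x]$
onto an interval of $\fN$, which proves (2). If $\fM=\fA$ and $h$ is not
onto, then some element of $\fN$ lies above the uncountable range of $h$.
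This proves (4). For (3), let $\fM$ be $\fA$ or $\fC$. Every countable
subset of $M$ lies in an interval $[0,x]$ of $\fM$. By induction on $x$ in
$\fM$, this interval has a largest element in the order of $\fN$. So no
countable set is cofinal in $\fN$. \qed
\end{proof}

We now define $\E$. For a model $\fN$ of $\PA^-$ and a subset $J$ of its
domain, let $\Phi(\fN,J)$ be the following condition.
\begin{itemize}
\item In Case I: $\Seg(\fN)$ holds and $J$ contains every element definable
in $\fN$.
\item In Case II: either $\Seg(\fN)$ holds and $J$ contains every even
element of $\fN$, or $\Cof(\fN)$ holds and $J$ contains every element of
$\fN$ that is not even.
\end{itemize}
In both cases, $\Phi$ is preserved when $J$ grows. That $J$ contains every
definable element is expressed by a recursive set of sentences. So in both
cases there is a first-order sentence $\Phi_0$ with additional relation
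symbols $\bar W$ such that, on models of $\PA^-$, $\Phi$ is equivalent to
$\exists\bar W\,\Phi_0$.

One relation can code several. Let $V_1,\dots,V_m$ be symbols of arity at
most $r$, and let $R$ have arity $m+1+r$. The \emph{component} $V_l$ of $R$
consists of the tuples $\bar x$ such that $R(u_0,\dots,u_m,\bar x,\bar y)$
holds for some $\bar u,\bar y$ with $u_0=u_l$. The components are definable
from $R$, and taking components commutes with unions. Every outcome of the
scheme
\begin{equation}\label{eq:code}
\exists\bar u\,\exists\bar y\,\Bigl(u_0=u_l\wedge
\bigwedge_{l'\notin\{0,l\}}u_0\neq u_{l'}\wedge Z\bar u\bar t\bar y\Bigr)
\end{equation}
puts the value of $\bar t$ into the component $V_l$ of $Z$, and puts nothing
else into any component.

We use components $\oplus,\otimes,J,\bar W$, where $\oplus$ and $\otimes$
are ternary and $J$ is unary. Call $R$ \emph{overfull} if $\oplus$ or
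$\otimes$ assigns two values to some pair of arguments, or if $J=M$. This is
a first-order property, and it is preserved when $R$ grows. Define
$(M,R)\in\E$ iff
\[
R\text{ is overfull, or }(M,\oplus,\otimes)\models\PA^-\text{ and }
(M,\oplus,\otimes,J,\bar W)\models\Phi_0 .
\]
Then $\E$ is a first-order dependency.

\begin{lemma}\label{lem:phi}
There is a sentence $\phi$ of $\FO(\{\D,\E\})$ that is true in $\fA$, false
in $\fC$, and, in Case II, true in $\fB$.
\end{lemma}
\begin{proof}
Consider the conjunction of the schemes
\begin{gather*}
\exists a\,\bigl(\forall\bar x(F(a,\bar x)\hook Y\bar x)\wedge
\forall j(j\preceq a\hook Jj)\bigr),\\
\forall xyz(x+y=z\hook{\oplus}xyz),\qquad
\forall xyz(x\cdot y=z\hook{\otimes}xyz),
\end{gather*}
and $\forall\bar z(\top\vee W\bar z)$ for each $W$ in $\bar W$. Replace the
ports $\oplus,\otimes,J,\bar W$ by components of a single port $Z$, using
(\ref{eq:code}). Apply Lemma~\ref{lem:merge} with $\D$ for $Y$ and $\E$ for
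$Z$, and call the resulting sentence $\phi$.

In a model $\fM$ of $T$, an outcome arises from a nonempty set
$A\subseteq M$ and arbitrary relations $\bar W$. It delivers
$\bigcup_{a\in A}F_a$ to $Y$. To $Z$ it delivers a relation whose components
are the operations of $\fM$, the set
$J_A:=\{j\mid j\preceq a\text{ for some }a\in A\}$, and $\bar W$. If this
relation is overfull, then $J_A=M$. In that case, by items (2) and (3) of
Lemma~\ref{lem:failure}, which belong to $T$, the relation delivered to $Y$
is $\bigcup_{a\in M}F_a\notin\D_M$. Hence $\phi$ is true in $\fM$ iff for
some nonempty $A$,
\[
\textstyle\bigcup_{a\in A}F_a\in\D_M\quad\text{and}\quad\Phi(\fM,J_A).
\]
Every singleton $A$ satisfies the first condition. In Case I, take
$A=\{a\}$ in $\fA$, with $a$ above all definable elements. In Case II, take
$A=\{0\}$ in $\fA$ and $A=\{1\}$ in $\fB$. The second condition then holds
by Lemma~\ref{lem:models}(1). In $\fC$, both $\Seg$ and $\Cof$ fail, so
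$\phi$ is false. \qed
\end{proof}

\begin{proposition}\label{prop:union}
If $\D$ is first-order and $\D_\omega$ is not union closed, then there is a
first-order dependency $\E$ such that $\D$ is not safe for $\{\E\}$.
\end{proposition}
\begin{proof}
Take $\E$ and $\phi$ as above, and suppose that $\phi$ is equivalent to a
sentence $\psi$ of $\FO(\{\E\})$. Since $\psi$ is true in $\fA$, the scheme
$\psi^\circ$ has an outcome there. By Corollary~\ref{cor:max} and
elementary equivalence, it has a largest outcome $O^{\max}$ in each of
$\fA,\fB,\fC$, defined by the same formulas in all three.

If $O^{\max}(Z)$ were overfull in $\fC$ for every port $Z$, then $\psi$
would be true in $\fC$ by Lemma~\ref{lem:team}. So there is a port $Z$ such
that $O^{\max}(Z)$ is not overfull in $\fC$, and hence not in $\fA$ or $\fB$
either. In each of these models, let $\oplus,\otimes,J$ be the components of
$O^{\max}(Z)$, and let $\fN:=(M,\oplus,\otimes)$. Then $J$ is definable and
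$J\neq M$.

\medskip\noindent\textbf{Claim.} If $\psi$ is true in
$\fM\in\{\fA,\fB\}$, then $\fN$ is internal to $\fM$ and $\Phi(\fN,J)$
holds.

\medskip\noindent\emph{Proof of the Claim.} Take an outcome $O$ with
$O(Z)\in\E_M$. As $O(Z)\subseteq O^{\max}(Z)$, the relation $O(Z)$ is not
overfull. So its first two components are the operations of a model of
$\PA^-$, which satisfies $\Phi$ together with a subset of $J$. These
operations are total functions included in the partial functions $\oplus$
and $\otimes$, so they equal $\oplus$ and $\otimes$. The Claim follows
because $\Phi$ is preserved when $J$ grows.

\medskip
In Case I, apply the Claim to $\fA$. Since $\Seg(\fN)$ holds,
Lemma~\ref{lem:models}(4) gives a definable isomorphism $h$ from $\fA$ onto
$\fN$. Let $d$ be the least element outside $J$ in the order of $\fA$. Then
$d$ is definable in $\fA$, and so is $h^{-1}(d)$. As $h$ is an isomorphism,
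$d$ is definable in $\fN$. Now $\Phi(\fN,J)$ gives $d\in J$, a
contradiction.

In Case II, apply the Claim to both models. In $\fA$, $\Cof(\fN)$ fails by
Lemma~\ref{lem:models}(3), so $J$ contains every even element of $\fN$. This
is a first-order statement about $\fA$, so it also holds in $\fB$. In $\fB$,
$\Seg(\fN)$ fails by Lemma~\ref{lem:models}(2), so $J$ also contains every
element of $\fN$ that is not even. Thus $J=M$ in $\fB$, a contradiction.
\qed
\end{proof}

\section{Characterization}\label{sec:char}

\noindent\emph{Proof of Theorem~\ref{thm:main}.}
Clearly (1) implies (2). If (2) holds, then $\D$ is strongly first-order,
hence first-order, and $\D_\omega$ is union closed by
Proposition~\ref{prop:union}. So (2) implies (3). By
Proposition~\ref{prop:convex}, (3) implies (4). By
Proposition~\ref{prop:suff}, (4) implies (1). \qed

\medskip
Call the dependencies of Theorem~\ref{thm:main} \emph{universally safe}.

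\begin{corollary}\label{cor:convex}
A first-order dependency $\D$ with $\D_\omega$ convex is universally safe
iff $\D_\omega$ is union closed. In particular, every upward closed
first-order dependency is universally safe.
\end{corollary}

\begin{corollary}\label{cor:families}
Let $\cD$ be a family of universally safe dependencies and $\cE$ any
family. Every sentence of $\FO(\cD\cup\cE)$ is equivalent to a sentence of
$\FO(\cE)$. If both families are finite and first-order, the translation is
computable.
\end{corollary}
\begin{proof}
Eliminate the members of $\cD$ that occur in the sentence one at a time.
Once the data of Lemma~\ref{lem:interp} are fixed for each of them, all
steps in Proposition~\ref{prop:suff} are syntactic, except for the choice of
$\phi_0$. That choice requires evaluating the sentence in finitely many
finite structures. \qed
\end{proof}

The equivalence holds in finite structures too, so the sentences of the two
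logics have the same data complexity. For finite first-order families,
their satisfiability, validity and entailment problems are many-one
equivalent.

Galliani \cite{unionclosed} conjectured that a family is strongly
first-order, meaning that all its sentences are equivalent to first-order
ones, whenever each of its members is. The second part of the next
corollary proves this for union-closed members, without assuming domain
independence.

\begin{corollary}\label{cor:strong}
Let $\cD$ be a family of first-order dependencies $\D$ with $\D_\omega$
union closed. A member $\D$ of $\cD$ is strongly first-order iff
$\D_\omega$ is piecewise convex. If all members are strongly first-order,
then $\cD\cup\cE$ is strongly first-order for every strongly first-order
family $\cE$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} and Corollary~\ref{cor:families}. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

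We have shown that a dependency is safe for every family of dependencies
exactly when it is first-order and, on a countably infinite domain, union
closed and piecewise convex. The closure properties that make nonemptiness
tractable in \cite{aky} thus come close to describing all atoms that never
add expressive power. Two natural variants of the problem are not settled
here.

The first concerns families in which every atom has the empty team
property, that is, holds of the empty relation. More atoms are safe for
all such families. Consider the atom which says that either all assignments
satisfy $x=y$ or all satisfy $x\neq y$. It is not union closed. But a
sentence containing it is a Boolean disjunction of sentences without it,
and under the empty team property the connective $\vee$ expresses Boolean
disjunction of sentences. So the atom $\E$ of Proposition~\ref{prop:union}
cannot in general have this property. Which dependencies are safe for all
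families that have it?

The second concerns finite structures. The conditions of
Theorem~\ref{thm:main} remain sufficient there, but our proofs of necessity
use infinite models. A finite version of the theorem would identify the
atoms that can be added to any extension of first-order logic by atoms
without changing the class of finite-model properties it defines.

\end{document}
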